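# Root-n Computation of Stationary Densities for Analytic Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Look-ahead estimators attain the parametric rate when a sufficiently integrable conditional density is available. We show that analytic Markov models need no such input. Our estimator is built from the law of motion by solving for subsets of the last $m$ shocks. Suppose that the state space is compact and semialgebraic, the shocks are uniform on a cube, the law of motion is real analytic up to the boundary, and the chain is ergodic. Then, for all large $m$, the estimator is $\sqrt n$-consistent and asymptotically normal in $L_1$ for every tame (for example, semialgebraic) output that has a stationary density. No rank, monotonicity or square integrability condition is imposed. The result extends to unbounded states and Gaussian shocks under tameness, moment and geometric ergodicity conditions. It is false for $C^\infty$ models. The horizon and constants are not explicit, and the estimator requires all regular roots of certain systems of equations.

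## 1 Introduction

Many stochastic models are easy to simulate but have stationary densities that are hard to compute. Smoothing the simulated data gives an approximation whose rate of convergence depends on the smoothness and dimension of the target. The look-ahead estimator of Henderson and Glynn (2001) instead averages transition densities along the simulated path, and can converge at the rate $n^{-1/2}$. (See also Stachurski and Martin (2008) and Azaïs, Henry and Péchoux (2026).)

Braun, Li and Stachurski (2011) extend the method to any output that has a computable conditional density given the state. They argue that $L_1$ is the natural metric for the problem and prove $L_1$ consistency under ergodicity alone. Their rate and central limit theorem are in $L_2$, and require a square integrable conditional density.

These results take a good conditional density as given, and there are two common reasons why none may be at hand. If the output has more coordinates than there are shocks per period, the one-step conditional density does not exist. If the output has critical points as a function of the shocks, the conditional density has poles that move with the state, and the parametric rate can be lost. Later work on conditional Monte Carlo meets the same difficulty. L'Ecuyer, Puchhammer and Ben Abdellah (2022) obtain the parametric rate for scalar outputs whose conditional density is bounded by a square integrable random variable, and they regard the choice of conditioning as largely problem dependent. Gilbert, Kuo and Sloan (2021) show that integrating out a variable in which the output is not monotone typically creates singularities.

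This paper asks which models admit a root-$n$ look-ahead estimator at all. We work with *tame* models, a class defined in section 2 that includes those written with finitely many arithmetic operations, powers, exponentials, logarithms and case distinctions. For one estimator, given by the same formula in every model, we prove that:

1. for any tame function of finitely many independent uniform inputs, the expected $L_1$ error is $O(n^{-1/2})$, uniformly over the parameters of a tame family;
2. for any ergodic analytic model with compact state and shock spaces, and any tame output, the estimator with a sufficiently long horizon is $\sqrt n$-consistent and asymptotically normal in $L_1$; and
3. the same holds for unbounded analytic models with a power-tame law of motion, given geometric ergodicity and finite moments of all orders.

If the law of the output has a singular part, the target is the density of the absolutely continuous part. We also show that analyticity cannot be weakened to smoothness. For each $\epsilon>0$ there is a tame, $C^\infty$, uniformly ergodic autoregression whose stationary density cannot be approximated faster than $n^{-\epsilon}$ by averaging $n$ members of any nonnegative tame family.

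Several ingredients have precedents. Weighting the points where random slices meet a level set is a device from integral geometry, used for simulation by Mangoubi and Edelman (2015) and Breiding and Marigliano (2020). Our weights are an instance of the balance heuristic of Veach and Guibas (1995). The variance bound of Breiding and Marigliano is for bounded integrands, whereas a density involves the reciprocal of a Jacobian that may vanish. To control it we adapt the selection arguments of Yomdin (1983) and Kurdyka (1998). Rank arguments for nonlinear Markov chains appear in Mokkadem (1990) and Meyn and Tweedie (2009, chapter 7). Central limit theorems in $L_1$ under integrated moment conditions are known (Dédé, 2009; Cuny, 2017). To our knowledge, what is new is that the required moment condition can always be met in the classes above, however degenerate the model, and that this fails for smooth models.

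## 2 Definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of $L_1(\mathbb R^k)$, and $\|\mu-\mu'\|_{TV}:=\sup_B|\mu(B)-\mu'(B)|$. The $r$-th largest singular value of a matrix $A$ is $s_r(A)$, with $s_0(A):=1$ and $s_r(A):=0$ when $r$ exceeds the rank. A random element $\Gamma$ of $L_1$ is *centered Gaussian* if $\int\chi\Gamma$ is centered Gaussian for each $\chi\in L_\infty$.

A Markov kernel $P$ with stationary distribution $\phi$ is *ergodic* if $\|P^t(x,\cdot)-\phi\|_{TV}\to0$ for every $x$. We call it *geometrically ergodic* if there are $\lambda<1$ and $V\ge1$ with $\int V\,d\phi<\infty$ such that

$$\|P^t(x,\cdot)-\phi\|_{TV}\le\lambda^tV(x)\quad\text{for all }x,t. \tag{1}$$

This is implied by $V$-uniform ergodicity. If $V$ can be taken constant, $P$ is *uniformly ergodic*.

A set or map is *power-tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ (Miller, 1994). That is, it can be described by a finite formula using quantifiers over the reals, polynomial inequalities, real powers, and analytic functions restricted to compact boxes. It is *tame* if it is definable in the Pfaffian closure of this structure, which is also o-minimal (Speissegger, 1999). The larger class contains $\exp$, $\log$ and the normal distribution function. Both classes are closed under composition, inversion, differentiation, suprema, images and closures. A family of sets or maps is tame if it is tame jointly in its parameter.

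We use the following standard facts (van den Dries, 1998; van den Dries and Miller, 1996; Miller, 1994). Manifolds are embedded and have no boundary.

**(T1)** The sets in a tame family have a uniformly bounded number of connected components. For a tame family of functions $\mathbb R\to\mathbb R$, a uniformly bounded number of points cut the line into open intervals on which the function is monotone.

**(T2)** A tame set has a finite partition into connected tame $C^1$ manifolds, compatible with any given tame subset. For power-tame sets, the pieces can be taken power-tame and analytic. The dimension of the set is the largest dimension of a piece. A tame map on a tame manifold is $C^1$ off a relatively closed tame subset of lower dimension.

**(T3)** Taking the closure of a tame set preserves its dimension. A tame subset of a tame set $A$ with the same dimension as $A$ has nonempty interior in $A$. In particular, a tame subset of a tame manifold with empty interior has zero volume. The image of a tame manifold under a tame $C^1$ map has dimension equal to the maximal rank of the derivative.

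**(T4)** From a tame family of nonempty sets one can select points by a tame function of the parameter.

**(T5)** If $\epsilon(R)$ is positive and power-tame on a half-line, there is an $a\in\mathbb N$ with $\epsilon(R)>R^{-a}$ for all large $R$.

## 3 Methodology

Let $\mathbb X\subset\mathbb R^p$ and $\mathbb U:=(0,1)^d$. We consider the model

$$X_t=F(X_{t-1},U_t)\in\mathbb X,\qquad Y_t=G(X_{t-1},U_t)\in\mathbb R^k, \tag{2}$$

where $(U_t)$ is IID, uniform on $\mathbb U$, and independent of $X_0$. Other shocks are generated through quantile functions. Throughout, $\mathbb X$, $F$ and $G$ are tame; the maps need not be continuous. Let $P$ be the kernel of $(X_t)$, with stationary distribution $\phi$. The target $\psi$ is the density of the absolutely continuous part of the law of $Y_t$ when $X_0\sim\phi$. Thus $\psi$ is the stationary density of the output whenever one exists.

Fix a *horizon* $m$ with $md\ge k$. Let $g(x,u)$ be the value of $Y_m$ when $X_0=x$ and $(U_1,\dots,U_m)=u\in(0,1)^{md}$. For each $k$-element set $I\subset\{1,\dots,md\}$, put

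$$J_I(x,u):=\left|\det\frac{\partial g}{\partial u_I}(x,u)\right|,\qquad J(x,u):=\sum_IJ_I(x,u).$$

We set $J_I(x,u):=0$ unless $g(x,\cdot)$ is $C^1$ near $u$. The regular ways of reaching $y$ by changing only the shocks in $I$ form the set

$$R_I(y\,|\,x,u):=\{v\in(0,1)^{md}: v_i=u_i\text{ for }i\notin I,\ \ g(x,v)=y,\ \ J_I(x,v)>0\}.$$

These sets are discrete by the inverse function theorem. By (T1), their cardinalities are bounded by some $N<\infty$. Hence

$$q_m(y\,|\,x,u):=\sum_I\ \sum_{v\in R_I(y|x,u)}\frac1{J(x,v)} \tag{3}$$

is a finite, nonnegative, tame function. The *balanced look-ahead estimator* is

$$\psi_n(y):=\frac1n\sum_{t=1}^nq_m(y\,|\,Z_t),\qquad Z_t:=(X_{t-1},U_t,\dots,U_{t+m-1}). \tag{4}$$

It uses one simulated path and no bandwidth. Each root in (3) is weighted by the reciprocal of the *sum* of all the minors, so a root receives a large weight only when all the minors are small.

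### 3.1 Examples

If $m=1$ and $d=k$, then (3) is the change of variables formula for the conditional density of $Y_t$ given $X_{t-1}=x$, whenever that density exists. In this case (4) is the estimator of Braun, Li and Stachurski (2011).

To see the effect of the weights, let $Y=W_1^\ell+W_2^\ell$, where $W_1,W_2$ are independent and uniform and $\ell\ge2$. Conditioning on $W_2$ gives the density $\ell^{-1}(y-W_2^\ell)^{1/\ell-1}$ on $0<y-W_2^\ell<1$. It has infinite variance at every $y\in(0,1)$. Formula (3) gives

$$q_1(y\,|\,u)=\sum_{i=1}^2\frac{\mathbb 1\{0<y-u_i^\ell<1\}}{\ell u_i^{\ell-1}+\ell(y-u_i^\ell)^{1-1/\ell}}\le\frac2\ell\,y^{1/\ell-1}\,\mathbb 1\{0<y<2\}.$$

The moving pole has disappeared, and all the summands lie below one integrable function.

## 4 Results

We begin by showing that the last example is typical. Consider the IID case, in which there is no state and $m=1$.

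**Theorem 4.1.** *Let $g_\theta:(0,1)^d\to\mathbb R^k$ be a tame family of maps with $d\ge k$, and let $Y_t=g_\theta(U_t)$. There is a $C<\infty$ such that the following hold for every $\theta$ and $n$.*

1. *There is a function $\bar q$ with $\int\bar q\le C$ and $q_1(y\,|\,u)\le\bar q(y)$ for all $y,u$.*
2. *$\mathbf E\psi_n(y)=\psi(y)$ for almost every $y$, and*

$$\mathbf E\int_{\{\psi>0\}}\frac{(\psi_n-\psi)^2}{\psi}\le\frac Cn,\qquad \mathbf E\|\psi_n-\psi\|_1\le\sqrt{C/n}.$$

For instance, one constant serves all polynomial maps of given degree and dimensions, whatever their coefficients.

A stationary output depends on infinitely many past shocks, and the estimator can vary only the last $m$. We therefore need the state to respond to those shocks at some date in the window. Fix a finite partition $\mathcal M$ of $\mathbb X$ into tame $C^1$ manifolds, and let $r(x)$ be the dimension of the piece containing $x$. With $X_0$ held fixed in the derivative, which exists almost surely, define

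$$\sigma_t:=\min\left\{1,\ s_{r(X_t)}\!\left(\frac{\partial X_t}{\partial(U_1,\dots,U_t)}\right)\right\},\qquad \rho_m:=\min_{1\le t<m}\frac{1+|X_t|}{\sigma_t}.$$

Our condition is that, for some partition $\mathcal M$,

$$\mathbf E\,\rho_m^{2k+2}<\infty\quad\text{when }X_0\sim\phi. \tag{5}$$

It becomes weaker as $m$ increases, and involves the output only through its dimension.

**Theorem 4.2.** *Let the tame model (2) be geometrically ergodic, and let (5) hold at the horizon $m$. Then:*

1. *If $X_0\sim\phi$, then $\mathbf E\psi_n(y)=\psi(y)$ for almost every $y$.*
2. *There is a $C<\infty$ such that $\mathbf E\|\psi_n-\psi\|_1\le CV(x)/\sqrt n$ for all $n$ and every initial condition $X_0=x$.*
3. *From every initial condition, $\sqrt n(\psi_n-\psi)$ converges in distribution in $L_1(\mathbb R^k)$ to a centered Gaussian $\Gamma$. For $\chi\in L_\infty$,*

$$\operatorname{Var}\int\chi\Gamma=\operatorname{Var}T_1+2\sum_{t\ge2}\operatorname{Cov}(T_1,T_t),$$

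*where $T_t:=\int\chi(y)q_m(y\,|\,Z_t)\,dy$ and the moments are computed with $X_0\sim\phi$.*

Our main result is that analytic models with finite moments satisfy (5) automatically. Call the model *analytic* if $F(x,u)=f(x,Q(u))$, where:

- $Q(u)=(Q_1(u_1),\dots,Q_d(u_d))$, and each $Q_i$ is tame and $C^1$ with $Q_i'\ge c_0>0$. The shocks $\xi_t:=Q(U_t)$ then have a bounded, positive density on the open box $\Xi:=Q(\mathbb U)$.
- $\mathbb X$ is closed, and $f:\mathbb X\times\Xi\to\mathbb X$ is power-tame and extends to a real analytic map on an open set containing $\mathbb X\times\Xi$.

Uniform, exponential, normal and lognormal shocks all qualify. The output map $G$ remains an arbitrary tame map.

**Theorem 4.3.** *Let the model be analytic and ergodic.*

1. *If $\phi$ and $\xi_t$ have finite moments of all orders, then for every $k$ there is an $m_0$ such that (5) holds for all $m\ge m_0$. If, in addition, $P$ is geometrically ergodic, the conclusions of theorem 4.2 hold for all $m\ge m_0$ and every tame output in $\mathbb R^k$.*
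2. *If $\mathbb X$ is compact, then $P$ is uniformly ergodic.*

A map that is analytic near a compact semialgebraic set is power-tame on that set. Taking $Q$ to be the identity, we obtain:

**Corollary 4.1.** *Let $\mathbb X$ be compact and semialgebraic, let $F$ be analytic on a neighborhood of $\mathbb X\times[0,1]^d$, and let $P$ be ergodic. For every tame output and all sufficiently large $m$, we have $\mathbf E\|\psi_n-\psi\|_1=O(n^{-1/2})$ uniformly in the initial condition, and $\sqrt n(\psi_n-\psi)$ is asymptotically Gaussian in $L_1$.*

In this class, then, ergodicity alone gives the parametric rate and a central limit theorem in $L_1$. The kernel may be singular, the state may live on a set of lower dimension, and $\psi$ need not be bounded or square integrable.

The last theorem shows that the corollary has no $C^\infty$ counterpart, even if the estimator is replaced by any other nonnegative tame look-ahead scheme.

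**Theorem 4.4.** *For each $\epsilon>0$ there is a tame $C^\infty$ function $h:[0,1]\to[1,4]$ such that the chain*

$$X_t=\frac{X_{t-1}+h(U_t)}6\quad\text{on }[0,1]$$

*is uniformly ergodic and has a stationary density $\psi$ with the following property. For every tame family of functions $\kappa_z:\mathbb R\to[0,\infty)$ there is a $c>0$ such that*

$$\Big\|\sum_{i=1}^nw_i\kappa_{z_i}-\psi\Big\|_1\ge cn^{-\epsilon}\quad\text{for all }n,\text{ all }z_i,\text{ and all }w_i\ge0.$$

In particular, condition (5) cannot be deleted from theorem 4.2.

## 5 Discussion

The balanced estimator can improve the rate even when a transition density is available.

**Proposition 5.1.** *Let $\ell\ge2$ be an integer, and let $Y_t=X_t=(X_{t-1}+U_t^\ell)/2$ on $[0,1]$. This model satisfies the hypotheses of corollary 4.1. On the other hand, there is a $c>0$ such that every average of $n$ of its one-step transition densities has $L_1$ error at least $cn^{-1/(\ell-1)}$.*

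Next, consider the two applications in Braun, Li and Stachurski (2011). In their growth model, one shock drives both capital and productivity, so their estimator gives the marginal density of capital but not the joint density. Suppose the law of motion is analytic and power-tame on the positive orthant and the shock is lognormal. Adjoining the reciprocals of the two state variables makes the state space closed. If the chain is geometrically ergodic and both variables have all positive and negative moments, theorem 4.3 gives the joint stationary density, when it exists, at the rate $n^{-1/2}$.

Their second application is a Gaussian GARCH(1,1) process with positive parameters and $\alpha_1+\beta<1$, which is geometrically ergodic (see their section 5). The variance has heavy tails, so we check (5) directly. Let $X_t\ge\log(\alpha_0/(1-\beta))$ be the log variance. It has all moments under $\phi$, and its law of motion satisfies

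$$f(x,\xi)=\log\{\alpha_0+e^x(\beta+\alpha_1\xi^2)\},\qquad\left|\frac{\partial f}{\partial\xi}\right|\ge\frac{2\alpha_1|\xi|}{1+\alpha_1\xi^2}.$$

Thus the $\sigma_t$ are bounded below by IID variables that fall below $\delta$ with probability $O(\delta)$. It follows that $\mathbf P\{\max_{t<m}\sigma_t<\delta\}=O(\delta^{m-1})$, and the Cauchy–Schwarz inequality gives (5) for large $m$. Theorem 4.2 therefore covers every tame output. One such output is the variance itself, whose transition density is not square integrable.

The results concern rates in $n$, and they have limits as a guide to cost. Evaluating (3) requires all regular roots of $\binom{md}{k}$ systems of $k$ equations in $k$ unknowns. For a scalar output these are $md$ univariate problems, but for large $k$ they may be expensive. The exponent $1/2$ does not depend on dimension, whereas the constants and the horizon may, and our proofs do not make them explicit. Finally, $\psi_n$ need not integrate to one. When the output has a density, normalizing a nonzero $\psi_n$ at most doubles its $L_1$ error.

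## 6 Technical Appendix

Write $q:=q_m$, $Z:=Z_1$, $Y:=g(Z)=Y_m$ and $K:=\binom{md}{k}$. We use the area formula in the following form: if $\gamma$ is $C^1$ with invertible derivative on an open set $O\subset\mathbb R^k$, and $w\ge0$ is Borel, then

$$\int\sum_{v\in O:\,\gamma(v)=y}w(v)\,dy=\int_Ow\,|\det D\gamma|.$$

**Lemma 6.1.** *We have $\|q(\cdot\,|\,z)\|_1\le K$ for all $z$. For every Borel $\chi\ge0$ and any law of $X_0$,*

$$\int\chi(y)\,\mathbf Eq(y\,|\,Z)\,dy=\mathbf E[\chi(Y);\,J(Z)>0], \tag{6}$$

$$\int\chi(y)\,\mathbf Eq(y\,|\,Z)^3\,dy\le(KN)^2\,\mathbf E[\chi(Y)J(Z)^{-2};\,J(Z)>0]. \tag{7}$$

*Proof.* Fix $x$, $I$ and the coordinates of $u$ outside $I$. For $j\in\{1,3\}$, the area formula gives

$$\int\chi(y)\sum_{v\in R_I(y|x,u)}J(x,v)^{-j}\,dy=\int_{\{J_I>0\}}\chi(g(x,u))\frac{J_I(x,u)}{J(x,u)^j}\,du_I.$$

When $\chi=1$ and $j=1$, the right side is at most one, which proves the first claim. Now integrate over $x$ and the remaining coordinates, and sum over $I$, using $\sum_IJ_I=J$. The case $j=1$ is (6). The case $j=3$ gives (7), because the cube of a sum of at most $KN$ nonnegative terms is at most $(KN)^2$ times the sum of their cubes. $\square$

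For a $C^1$ map $\gamma$ from a manifold $A\subset\mathbb R^a$ to $\mathbb R^k$, let $\Delta\gamma:=\det(D\gamma\,D\gamma^*)^{1/2}$, where $D\gamma$ acts on the tangent space of $A$. By the Cauchy–Binet formula, $J\ge\Delta g(x,\cdot)$ wherever $g(x,\cdot)$ is $C^1$.

The next lemma says that the reciprocal of the smallest Jacobian on a level set is, after weighting, an integrable function of the level. It is a vector-valued form of the talweg argument of Kurdyka (1998).

**Lemma 6.2.** *Let $\gamma_\theta:A_\theta\to\mathbb R^k$ be a tame family of $C^1$ maps on manifolds $A_\theta\subset\mathbb R^a$. With $1/0:=\infty$ and $\sup\emptyset:=0$, define*

$$H_\theta(y):=\sup\left\{\frac{(1+|z|)^{-k-1}}{\Delta\gamma_\theta(z)}:\ z\in A_\theta,\ \gamma_\theta(z)=y\right\}.$$

*Then $\sup_\theta\int H_\theta<\infty$.*

*Proof.* For $L>0$ and $y\in\gamma_\theta(A_\theta)$, some point $z$ of the level set makes the displayed ratio at least $\frac12\min\{H_\theta(y),L\}$. By (T4), we can select such a point $z=\zeta(y)$ tamely in $(\theta,L,y)$.

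Let $O$ be the open set of points near which $\zeta$ is defined and $C^1$. By (T2) and (T3), $\gamma_\theta(A_\theta)\setminus O$ is null. On $O$, differentiating $\gamma_\theta(\zeta(y))=y$ and applying the Cauchy–Binet formula and the Cauchy–Schwarz inequality gives

$$1=\det(D\gamma_\theta\,D\zeta)\le\Delta\gamma_\theta(\zeta)\det(D\zeta^*D\zeta)^{1/2}\le\Delta\gamma_\theta(\zeta)\sum_I|\det D\zeta_I|.$$

Here $I$ ranges over the $k$-element subsets of $\{1,\dots,a\}$, and $\zeta_I$ collects the corresponding coordinates. Hence, on $O$,

$$\min\{H_\theta,L\}\le2\sum_I(1+|\zeta_I|)^{-k-1}|\det D\zeta_I|.$$

The sets $\{y\in O:\zeta_I(y)=w,\ \det D\zeta_I(y)\ne0\}$ are discrete and form a tame family in $(\theta,L,w)$. By (T1), each has at most $N'$ points, with $N'$ independent of these parameters. The area formula now yields

$$\int\min\{H_\theta,L\}\le2N'\binom ak\int_{\mathbb R^k}(1+|w|)^{-k-1}dw.$$

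The right side is finite and independent of $\theta$ and $L$. Let $L\to\infty$. $\square$

### 6.1 Proof of theorem 4.1

Apply lemma 6.2 to $g_\theta$ on the open set $A_\theta$ of points near which it is $C^1$. This set has full measure in $(0,1)^d$. By (T1), $N$ can be chosen independently of $\theta$. Each term of (3) is at most $(1+\sqrt d)^{k+1}H_\theta(y)$, so part 1 holds with

$$\bar q:=KN(1+\sqrt d)^{k+1}H_\theta.$$

On the event $\{J=0\}$, the output lies almost surely in the null set $\{H_\theta=\infty\}$. On the complementary event, its law has density $\mathbf Eq(\cdot\,|\,Z)$ by (6). By uniqueness of the Lebesgue decomposition, $\mathbf Eq(\cdot\,|\,Z)=\psi$ almost everywhere.

Consequently $\operatorname{Var}\psi_n(y)\le\mathbf Eq(y\,|\,Z)^2/n\le\bar q(y)\psi(y)/n$ for almost every $y$. Dividing by $\psi$ and integrating gives the first bound. Taking square roots and using $\int(\bar q\psi)^{1/2}\le C^{1/2}$ gives the second. $\square$

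### 6.2 Proof of theorem 4.2

Let $X_0\sim\phi$ until further notice. Applying lemma 6.2 to $g(x,\cdot)$ would give an envelope that depends on $x$. To avoid this, we treat the state at an intermediate date as a free variable, at a cost measured by $\sigma_t$.

**Lemma 6.3.** *There is an integrable $H:\mathbb R^k\to(0,\infty]$ such that, almost surely on $\{H(Y)<\infty\}$,*

$$H(Y)\,J(Z)\ge\rho_m^{-k-1}. \tag{8}$$

*Proof.* Fix $1\le t<m$ and $M\in\mathcal M$. We can write $Y=\gamma(X_t,U_{t+1},\dots,U_m)$ with $\gamma$ tame. By (T2), the restriction of $\gamma$ to the manifold $M\times\mathbb U^{m-t}$ is $C^1$ off a relatively closed tame set $B$ of lower dimension. Let $H_{t,M}$ be the integrable function that lemma 6.2 assigns to $\gamma$ on the complement of $B$ in this manifold. It does not depend on the initial condition.

Fix $X_0=x$, and regard $\Phi:=(X_t,U_{t+1},\dots,U_m)$ as a function of the shocks $u\in\mathbb U^m$. Up to a null set, the event $\{X_t\in M,\ \sigma_t>0\}$ is an open tame set $O$ on which $\Phi$ is $C^1$. The map $\Phi$ sends $O$ into $M\times\mathbb U^{m-t}$. Its derivative is block diagonal, with blocks $\partial X_t/\partial(U_1,\dots,U_t)$ and the identity. The first block takes values in the tangent space of $M$, which has dimension $r(X_t)$. By the definition of $\sigma_t$,

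$$D\Phi\,D\Phi^*\ge\sigma_t^2\,\mathrm{Id}\quad\text{on the tangent space of }M\times\mathbb U^{m-t}.$$

Thus $\Phi$ is a submersion on $O$, and hence an open map into that manifold. The tame set $O\cap\Phi^{-1}(B)$ therefore has empty interior, so it is null.

Near every other point of $O$, the map $g(x,\cdot)=\gamma\circ\Phi$ is $C^1$, and $Dg\,Dg^*\ge\sigma_t^2D\gamma\,D\gamma^*$. Taking determinants gives

$$J(Z)\ge\sigma_t^k\,\Delta\gamma(\Phi)\ge\frac{\sigma_t^k\,(1+|\Phi|)^{-k-1}}{H_{t,M}(Y)}.$$

Also, $1+|\Phi|\le(1+\sqrt{md})(1+|X_t|)$ and $\sigma_t^k\ge\sigma_t^{k+1}$. Define

$$H(y):=e^{-|y|}+(1+\sqrt{md})^{k+1}\sum_{t,M}H_{t,M}(y).$$

If $\rho_m=\infty$, (8) is trivial. Otherwise it follows by choosing $t$ to attain the minimum in $\rho_m$ and $M$ to contain $X_t$. $\square$

By (5), $\rho_m$ is almost surely finite. Hence, on $\{J(Z)=0\}$, the output lies almost surely in the null set $\{H=\infty\}$. As in section 6.1, (6) now gives $\mathbf Eq(\cdot\,|\,Z)=\psi$. This proves part 1.

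For a jointly measurable function $T(y,z)$, define

$$\|T\|_{1,3}:=\int\big(\mathbf E|T(y,Z)|^3\big)^{1/3}dy.$$

Hölder's inequality, (7) with $\chi=H^{-2}$, and (8) give

$$\|q\|_{1,3}\le\Big(\int H\Big)^{2/3}\Big(\int H(y)^{-2}\,\mathbf Eq(y\,|\,Z)^3dy\Big)^{1/3}\le\Big(KN\int H\Big)^{2/3}\big(\mathbf E\rho_m^{2k+2}\big)^{1/3}<\infty. \tag{9}$$

The passage from (9) to the limit theorem is a standard approximation argument, which we include for completeness. The variables $Z_1,\dots,Z_t$ are known at date $t+m-1$, while $(Z_i)_{i\ge t+j}$ is a function of $X_{t+j-1}$ and later shocks. By (1), the strong mixing coefficients of $(Z_t)$ satisfy $\alpha(j)\le\lambda^{j-m}\int V\,d\phi$ for $j>m$.

For real $w$ with $\|w\|_3:=(\mathbf E|w(Z)|^3)^{1/3}<\infty$, put

$$S_nw:=n^{-1/2}\sum_{t=1}^n\big(w(Z_t)-\mathbf Ew(Z)\big).$$

The inequality of Davydov (1968) bounds the covariance at lag $j$ by an absolute constant times $\alpha(j)^{1/3}\|w\|_3^2$. Hence $\mathbf E|S_nw|\le c\|w\|_3$, with $c$ independent of $n$ and $w$. Since $\sum_j\alpha(j)^{1/3}<\infty$, the theorem of Ibragimov (1962) shows that $S_nw$ converges to a centered, possibly degenerate, normal law. Its variance is the sum of the autocovariances over all integer lags.

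Applying $S_n$ at each $y$ and integrating, we obtain

$$\mathbf E\|S_nT\|_1\le c\,\|T\|_{1,3}. \tag{10}$$

Note that $S_nq=\sqrt n(\psi_n-\psi)$. By (9), $q$ belongs to the Bochner space $L_1(\mathbb R^k;L_3)$. Given $\delta>0$, there is therefore a finite sum $T(y,z)=\sum_i\mathbb 1_{B_i}(y)w_i(z)$ with $\|q-T\|_{1,3}<\delta$, where each $B_i$ has finite measure and each $w_i\in L_3$.

By the Cramér–Wold device, $S_nT$ converges in distribution in a finite-dimensional subspace of $L_1$. By (10), $\sup_n\mathbf E\|S_nq-S_nT\|_1\le c\delta$. The laws of $S_nq$ are thus Cauchy in the bounded Lipschitz metric. Since $L_1$ is complete and separable, they converge weakly (Dudley, 2002, chapter 11). For $\chi\in L_\infty$, the function $w(z)=\int\chi(y)q(y\,|\,z)\,dy$ is bounded. The scalar limit theorem for this $w$ shows that the limit is Gaussian with the stated variances.

Finally, let $X_0=x$. Put $j:=\lceil n^{1/4}\rceil$ and $\psi_n':=n^{-1}\sum_{t=j+1}^{j+n}q(\cdot\,|\,Z_t)$. By lemma 6.1,

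$$\|\psi_n-\psi_n'\|_1\le2Kj/n,\qquad\|\psi_n'-\psi\|_1\le K+1.$$

By (1), the law of $\psi_n'$ is within $\lambda^jV(x)$ in total variation of the stationary law of $\psi_n$. Since $j/\sqrt n\to0$ and $\lambda^j\to0$, part 3 follows. Moreover,

$$\mathbf E\|\psi_n-\psi\|_1\le\frac{2Kj}n+(K+1)\lambda^jV(x)+\frac{c\|q\|_{1,3}}{\sqrt n},$$

which proves part 2. $\square$

### 6.3 Proof of theorem 4.3

Let $f_t:\mathbb X\times\Xi^t\to\mathbb X$ give $X_t$ as a function of $(X_0,\xi_1,\dots,\xi_t)$. It is power-tame and extends analytically to a neighborhood of its domain. The sets $\mathbb X_t:=f_t(\mathbb X\times\Xi^t)$ decrease with $t$. Hence there are $t_0\ge1$ and $r\ge0$ with $\dim\mathbb X_t=r$ for all $t\ge t_0$. We choose the partition $\mathcal M$ to be compatible with $\mathbb X_{t_0}$, so that

$$r(X_t)\le r\quad\text{for all }t\ge t_0. \tag{11}$$

The first step is to show that ergodicity forces the shocks to move the state in $r$ directions, within a time that is bounded over initial conditions.

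**Lemma 6.4.** *There is a $b\ge t_0$ such that, for every $x\in\mathbb X$, the matrix $\partial_\xi f_t(x,\xi)$ has rank at least $r$ for some $t\in[t_0,b]$ and some $\xi\in\Xi^t$.*

*Proof.* We may assume $r\ge1$. Let $O_t$ be the power-tame set of those $x$ for which $\partial_\xi f_t(x,\cdot)$ has rank at least $r$ somewhere. We first show that each $x_0\in\mathbb X$ lies in some $O_t$ with $t\ge t_0$.

Put $A_t:=f_t(\{x_0\}\times\Xi^t)$. Since $P^t(x_0,A_t)=1$, ergodicity gives $P^t(x,A_t)\to1$ for every $x$. Partition $\mathbb X$ into finitely many connected, power-tame, analytic manifolds $C$. On each, choose a probability measure $\mu_C$ that is absolutely continuous with respect to its volume. By dominated convergence, there is a $t\ge t_0$ with $\int P^t(x,A_t)\,\mu_C(dx)>0$ for all $C$.

For this $t$, the tame set $(C\times\Xi^t)\cap f_t^{-1}(A_t)$ has positive volume, and so has nonempty interior in $C\times\Xi^t$. On that interior, the derivative of $f_t$ along $C\times\Xi^t$ has rank at most $\dim A_t$, by (T3). The manifold is connected and the minors are analytic in local coordinates, so the same rank bound holds on all of $C\times\Xi^t$. Using (T3) again,

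$$r=\dim\mathbb X_t=\max_C\dim f_t(C\times\Xi^t)\le\dim A_t=\max_\xi\operatorname{rank}\partial_\xi f_t(x_0,\xi).$$

Thus $x_0\in O_t$.

Now let $E_b:=\mathbb X\setminus\bigcup_{t=t_0}^bO_t$, and suppose that $E_b$ is nonempty. Partition it into finitely many connected, power-tame, analytic manifolds $C$. By the first part, for each $C$ there are $t_C\ge t_0$, a shock sequence $\xi_C$, and an $r\times r$ minor of $\partial_\xi f_{t_C}(x,\xi_C)$ that is nonzero at some $x\in C$. This minor is analytic on $C$, so its zero set has empty interior in $C$. Hence $C\setminus O_{t_C}$ is empty or has smaller dimension than $C$.

With $b':=\max\{b,\max_Ct_C\}$, it follows that $E_{b'}$ is empty or has smaller dimension than $E_b$. After at most $p+1$ repetitions we reach the empty set. $\square$

The second step turns this rank condition into a probability bound. For $x\in\mathbb X$ and $\xi=(\xi_1,\dots,\xi_b)\in\Xi^b$, let

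$$\tau(x,\xi):=\min\Big\{1,\ \max_{t_0\le t\le b}s_r\big(\partial_\xi f_t(x,\xi_1,\dots,\xi_t)\big)\Big\}.$$

This function is continuous and power-tame. By lemma 6.4 and analyticity, for no $x$ does $\tau(x,\cdot)$ vanish on a nonempty open set. Write $\nu:=bd$.

**Lemma 6.5.** *There are $a\in\mathbb N$ and $C_1<\infty$ such that, for all large $R$ and all $x\in\mathbb X$ with $|x|\le R$, the vector $(\xi_1,\dots,\xi_b)$ lies in*

$$E(x,R):=\{\xi\in\Xi^b\cap[-R,R]^\nu:\ \tau(x,\xi)\le R^{-a}\}$$

*with probability at most $C_1/R$.*

*Proof.* Put $\delta:=R^{-\nu}$. For large $R$, define

$$\epsilon(R):=\inf_{x,B}\ \sup_{\xi\in B}\tau(x,\xi),$$

where $x\in\mathbb X$ satisfies $|x|\le R$, and $B\subset\Xi^b\cap[-R,R]^\nu$ is an open coordinate cube of side $\delta$.

We claim that $\epsilon(R)>0$. If not, take a minimizing sequence $(x_j,B_j)$. Since $\mathbb X$ is closed, we may assume that $x_j\to x\in\mathbb X$ and that the centers of the cubes converge. Each point of the limiting open cube lies in $B_j$ for all large $j$. By continuity, $\tau(x,\cdot)$ vanishes on that cube, which is impossible.

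The function $\epsilon$ is power-tame. By (T5), there is an $a$ with $\epsilon(R)>R^{-a}$ for large $R$. With this $a$, the set $E(x,R)$ contains no coordinate cube of side $\delta$.

Let $e_1,\dots,e_\nu$ be the coordinate vectors. Put $E^0:=E(x,R)$ and

$$E^i:=\{\xi:\ \xi+[0,\delta]e_i\subset E^{i-1}\},\qquad i=1,\dots,\nu.$$

Then $E^\nu=\{\xi:\xi+[0,\delta]^\nu\subset E^0\}$ is empty. By (T1), each line parallel to $e_i$ meets $E^{i-1}$ in at most $N''$ intervals, with $N''$ independent of $i$, $x$, $R$ and the line. Passing to $E^i$ removes length at most $\delta$ from each interval. By Fubini's theorem,

$$\operatorname{vol}E^0=\sum_{i=1}^\nu\operatorname{vol}(E^{i-1}\setminus E^i)\le\nu N''\delta(2R)^{\nu-1}=\frac{\nu N''2^{\nu-1}}R.$$

The density of $(\xi_1,\dots,\xi_b)$ is at most $c_0^{-\nu}$, and the lemma follows. $\square$

*Proof of part 1.* The exponent $a$ may be large, but we can compensate by using many blocks of length $b$. Fix an integer $\ell>(a+1)(2k+2)$, let $m_0:=\ell b+1$, and let $X_0\sim\phi$. Call block $j\in\{0,\dots,\ell-1\}$ *bad* if

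$$|X_{jb}|\le R\quad\text{and}\quad(\xi_{jb+1},\dots,\xi_{jb+b})\in E(X_{jb},R).$$

By lemma 6.5 and successive conditioning, all $\ell$ blocks are bad with probability at most $(C_1/R)^\ell$. By the moment assumptions, the probability that some $|X_t|$ or $|\xi_t|$ with $t\le\ell b$ exceeds $R$ is $O(R^{-\ell})$.

Outside these two events, there are $j<\ell$ and $i\in[t_0,b]$ with

$$s_r\big(\partial_\xi f_i(X_{jb},\xi_{jb+1},\dots,\xi_{jb+i})\big)>R^{-a}.$$

Put $t:=jb+i$. The last $id$ columns of $\partial X_t/\partial(U_1,\dots,U_t)$ equal the displayed matrix times a diagonal matrix with diagonal entries at least $c_0$. Adding columns does not decrease singular values. In view of (11), we obtain $\sigma_t\ge\min\{1,c_0\}R^{-a}$.

Since $|X_t|\le R$ and $t<m_0$, there is a constant $C_2$ such that

$$\mathbf P\{\rho_{m_0}>C_2R^{a+1}\}=O(R^{-\ell})\qquad(R\to\infty).$$

Because $\ell/(a+1)>2k+2$, condition (5) holds at $m_0$, and hence at every larger horizon. The remaining assertion is theorem 4.2. $\square$

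*Proof of part 2.* Let $S$ be the closure of $\mathbb X_{t_0}$. It is compact and has dimension $r$. Every path enters $S$ by date $t_0$, and $f(S\times\Xi)\subset S$ by continuity. Restricted to $S$, the chain is Feller. By ergodicity it is also aperiodic and irreducible, with $\phi$ as a maximal irreducibility measure.

Since $f$ is continuous and the shock density is positive on $\Xi$, stationarity implies that $f(x,\xi)\in\operatorname{supp}\phi$ whenever $x\in\operatorname{supp}\phi$ and $\xi\in\Xi$. Fix such an $x$. The support then contains $f_t(\{x\}\times\Xi^t)$ for every $t$. By lemma 6.4 and (T3), one of these sets has dimension $r$, and so has nonempty interior in $S$.

An irreducible Feller chain whose maximal irreducibility measure has support with nonempty interior is a T-chain. An irreducible, aperiodic T-chain on a compact space is uniformly ergodic (Meyn and Tweedie, 2009, theorems 6.0.1 and 16.2.5). Thus the chain is uniformly ergodic on $S$, and therefore on $\mathbb X$. $\square$

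### 6.4 Proof of theorem 4.4

Choose $\eta\in(0,1/8]$ so small that $-2\log(1-\eta)\le\epsilon\log(3/2)$. Let $h$ equal $1$ on $[0,(1-\eta)/2]$ and $4$ on $[(1+\eta)/2,1]$, with $h'>0$ in between. The usual construction from $e^{-1/u}$ gives such an $h$ that is tame and $C^\infty$. The law of $h(U_t)$ has atoms of mass $(1-\eta)/2$ at $1$ and $4$, and an absolutely continuous part of mass $\eta$.

The law $\phi$ of $\sum_{j\ge1}6^{-j}h(U_j)$ is stationary. It is absolutely continuous, because almost surely some term is drawn from the absolutely continuous part.

Two paths driven by the same shocks differ by at most $6^{-t}$ at date $t$. Condition on the earlier shocks and on whether the last one is drawn from the absolutely continuous part. Continuity of translation in $L_1$ then gives

$$\sup_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{TV}\le1-\eta+o(1).$$

Some power of $P$ is therefore a strict contraction in total variation, so $P$ is uniformly ergodic.

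We need two estimates on $\phi$. First, every interval $T$ of length $6^{-j}$ satisfies

$$\phi(T)\le\Big(\frac{1+\eta}2\Big)^j\le\Big(\frac9{16}\Big)^j. \tag{12}$$

This follows by induction from $\phi(T)=\mathbf E\phi(6T-h(U_1))$, because for $j\ge1$ the intervals $6T-1$ and $6T-4$ cannot both meet $[0,1]$.

Second, let $C_j$ be the set of points whose first $j$ digits in base six all belong to $\{1,4\}$, and put $\pi_j:=\phi(C_j)$. Then $\pi_j\ge(1-\eta)^j$. For each $i\ge1$ there is a $j\in(i,2i]$ with

$$\pi_j\ge\tfrac34\pi_{j-1}, \tag{13}$$

since otherwise $\pi_{2i}<(3/4)^i<(7/8)^{2i}\le(1-\eta)^{2i}$.

Now let $\hat\psi$ be a nonnegative combination of $n$ members of the family $(\kappa_z)$. We may assume that $\hat\psi$ is integrable. By (T1), there is an $N_0\ge1$, depending only on the family, such that at most $N_0n$ cut points divide the line into open intervals on which every summand is monotone. Put $i:=\lceil\log(3N_0n)/\log(3/2)\rceil$, and choose $j\in(i,2i]$ satisfying (13).

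The set $C_j$ consists of $2^j$ intervals $T$ of length $6^{-j}$. Each has two neighbors $T^\pm:=T\pm6^{-j}$, and the triples $T^-\cup T\cup T^+$ partition $C_{j-1}$ up to endpoints. Call a triple *clean* if its interior contains no cut point. At most $N_0n$ triples are not clean.

A nonnegative monotone function on a triple has an integral over $T$ no larger than its integral over $T^-\cup T^+$. On a clean triple, the same is therefore true of $\hat\psi$. Hence

$$\|\hat\psi-\psi\|_1\ge\sum_{\text{clean}}\big\{\phi(T)-\phi(T^-\cup T^+)\big\}\ge(2\pi_j-\pi_{j-1})-N_0n\Big(\frac9{16}\Big)^j,$$

where the last step uses (12).

By (13), $2\pi_j-\pi_{j-1}\ge\frac23\pi_j\ge\frac23(1-\eta)^j$. Since $9/16\le\frac23(1-\eta)$ and $(3/2)^j\ge3N_0n$, the subtracted term is at most $\frac13(1-\eta)^j$. We conclude that

$$\|\hat\psi-\psi\|_1\ge\tfrac13(1-\eta)^{2i}\ge\tfrac13(1-\eta)^2(3N_0n)^{-\epsilon}.\qquad\square$$

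### 6.5 Proof of proposition 5.1

The stationary law is that of $\sum_{j\ge1}2^{-j}U_j^\ell$, and $P^t(x,\cdot)$ is the law of $\sum_{j\le t}2^{-j}U_j^\ell+2^{-t}x$. Both variables equal $U_1^\ell/2$ plus a remainder independent of $U_1$, and the two remainders differ by at most $2^{-t}$. Ergodicity follows from continuity of translation in $L_1$. The law of motion is polynomial, so corollary 4.1 applies.

By van der Corput's lemma, $|\mathbf Ee^{i\omega U_1^\ell}|=O(|\omega|^{-1/\ell})$. The characteristic function of $\phi$ is bounded by a product of $\ell+1$ factors of this order, so it is integrable. Hence $\psi$ is bounded by some $M\ge1$.

Let $\hat\psi$ be the average of the transition densities from $x_1,\dots,x_n$, and let $0<\delta\le1$. The set $\bigcup_i[x_i/2,(x_i+\delta)/2]$ has mass at least $\delta^{1/\ell}$ under $\hat\psi$ and at most $Mn\delta/2$ under $\psi$. Choosing $\delta^{1-1/\ell}=1/(Mn)$ gives

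$$\|\hat\psi-\psi\|_1\ge\tfrac12\delta^{1/\ell}=\tfrac12(Mn)^{-1/(\ell-1)}.\qquad\square$$
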